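# Jump Variation under Microstructure Noise When the Price Triggers Its Own Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The jump variation of a noisily observed price can be estimated at the rate $n^{-1/4}$ when the jumps are independent of the diffusion. We determine what is possible when the price path may trigger the jumps. For a fixed jump-diffusion with finitely many jumps, observed with independent i.i.d. noise having four moments, the rate $(\log n/n)^{1/4}$ is always attainable, and no faster rate holds for all such models. More precisely, let $r_n\gtrsim n^{-1/4}$ be nonincreasing with $n^{1/2}r_n$ nondecreasing. Then $r_n$ is the optimal rate of some such model if and only if $\sum_{n\le N}r_n^4=O(\log N)$. Jump adjusted multi-scale realized volatility, in contrast, is unaffected to first order in these models.

With many jumps the loss is a power of $n$. Take known constant volatility, Gaussian noise, bounded jump variation, and at most $q\le n^\gamma$ well separated jumps of size at least of order $q^{-1/2}$, where $\gamma<1/5$. Independent jumps still allow the rate $n^{-1/4}$. The minimax rate is $\{q\log(n/q)/n\}^{1/4}$ if jumps may react to the price, and $\{q\log(n/q^2)\}^{1/2}n^{-1/4}$ if they may also react to past noise. We find the exact constants in both cases.

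## 1 Introduction

High-frequency prices are commonly modeled as a jump-diffusion observed with microstructure noise, and a basic task is to split their quadratic variation into integrated volatility and jump variation. For a continuous price with Gaussian noise, the best rate for integrated volatility is $n^{-1/4}$ (Gloter and Jacod, 2001). It is attained by the multi-scale realized volatility (MSRV) of Zhang (2006). Fan and Wang (2007) obtained the same rate for both components in the presence of jumps. They locate each jump, estimate its size by a difference of local averages over windows of length $n^{-1/2}$, and remove it. Their Condition (A4) makes the jumps independent of the diffusion and of the noise.

Later work supports the view that $n^{-1/4}$ is the rate of the problem. For Itô semimartingales, whose jumps arrive with an intensity, Jacod, Podolskij and Vetter (2010) and Bibinger and Winkelmann (2015) estimated the quadratic variation at this rate. Koike (2017) derived an efficiency bound for jump sizes in a Gaussian model, and Bibinger, Neely and Winkelmann (2019) attained it. For data without noise, see Clément, Delattre and Gloter (2014).

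Jumps can, however, be set off by the price itself, as with stop orders and margin calls. This paper shows that the theorem of Fan and Wang on jump variation cannot be extended to such jumps by any estimator, and it finds the rates that replace $n^{-1/4}$.

The reason is as follows. Somewhere in the day, a Brownian path moves by about $\{h\log(1/h)\}^{1/2}$ within time $h$. If $h\lesssim(n\log n)^{-1/2}$, the noise hides this burst while it lasts. Later observations ordinarily reveal the new price level. But if the burst triggers a jump, they reveal only the sum of the burst and the jump.

We obtain two kinds of results. First, we characterize the optimal rates of models that do not change with $n$, within a natural class of monotone sequences. A model can be harder than $n^{-1/4}$ at some sample sizes only by using up a budget shared among all sample sizes, and every allocation of the budget occurs. Second, we find exact minimax constants in a Gaussian model with a moderately growing number $q$ of separated jumps. There, dependence on the price costs more than a factor $q^{1/4}$, even among Itô semimartingales.

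Several ingredients have precedents. Exceptionally fast Brownian increments were studied by Orey and Taylor (1974) and Khoshnevisan, Peres and Xiao (2000). Our example uses the second moment method for percolation on trees (Lyons, 1990). Matching a linear estimator with a two-point bound follows Donoho (1994). Liu (2026) uses jumps that react to the price to prove lower bounds for volatility functionals. That work concerns infinite variation jumps without noise, which imitate additional Gaussian variance. Here the volatility may be known and every jump is detected. To our knowledge, neither the characterization nor the minimax rates below have appeared before.

Section 2 gives the model. Section 3 treats jump variation, and Section 4 treats integrated volatility. Section 5 concludes. The conditions and all proofs are in Section 6.

## 2 The price model

At times $t_i=i/n$, $i=0,\dots,n$, we observe

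$$Y_i=X_{t_i}+\varepsilon_i,\qquad X_t=X^c_t+\sum_{\ell=1}^Q L_\ell\,1(\tau_\ell\le t),\qquad X^c_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s. \tag{1}$$

Here $W$ is a Brownian motion, and the noise is i.i.d. with mean zero and variance $\eta^2$. Integrated volatility and jump variation are

$$\Theta=\int_0^1\sigma_s^2\,ds,\qquad \Psi=\sum_{\ell=1}^QL_\ell^2. \tag{2}$$

We do not assume that the jumps are independent of $X^c$. Write $Y_i^c=X^c_{t_i}+\varepsilon_i$ for the unobserved jump-free data, and define $k_\ell$ by $t_{k_\ell}<\tau_\ell\le t_{k_\ell+1}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

In all our lower bounds $\Theta$ is a known constant. They therefore apply to the total quadratic variation $\Theta+\Psi$ as well.

## 3 Jump analysis

### 3.1 Jump estimation

A Haar-type detector is enough for our purposes. Choose a block length $m$ and a threshold $D$. Let $\bar Y_a$ be the average of $Y_i$ over $am\le i<(a+1)m$, and flag $a$ if $|\bar Y_{a+1}-\bar Y_{a-1}|>D$. Each run of consecutive flagged indices counts as one jump. If the $\ell$th run starts at $\hat a_\ell$, set $i_\ell^-=\hat a_\ell m-1$ and $i_\ell^+=(\hat a_\ell+2)m$.

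For a window $\delta_n$ and $w=\lceil n\delta_n\rceil$, define

$$\hat L_\ell=\frac1w\sum_{i=0}^{w-1}Y_{i_\ell^++i}-\frac1w\sum_{i=0}^{w-1}Y_{i_\ell^--i},\qquad \hat\Psi=\sum_\ell\hat L_\ell^2. \tag{3}$$

An estimated size is set to zero if its windows leave the sample. This is the estimator of Fan and Wang (2007), with a short stretch around the jump cut out as in Bibinger, Neely and Winkelmann (2019).

### 3.2 Optimal rates for a fixed model

Call a sequence $r_n$ *regular* if $r_n$ is nonincreasing, $n^{1/2}r_n$ is nondecreasing and $\inf_n n^{1/4}r_n>0$. Call it the *optimal rate* of a model if some estimator of $\Psi$ has error $O_P(r_n)$ and, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_T P(|T-\Psi|>cr_n)>0.$$

The infimum runs over all estimators, including those that use the law of the model. The decisive condition is

$$\sum_{n\le N}r_n^4=O(\log N). \tag{4}$$

In Theorems 1, 2 and 5 we take $m=\lceil n^{2/5}\rceil$ and $D=1/\log n$.

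**Theorem 1.** *Assume Conditions (C1)–(C3) in Section 6, which allow any dependence between the jumps and $X^c$.*

*(i) With $\delta_n=(n\log n)^{-1/2}$, we have $\hat\Psi-\Psi=O_P\{(\log n/n)^{1/4}\}$.*

*(ii) There are a regular sequence $r_n$ satisfying (4) and a deterministic window $\delta_n$, both depending on the model, such that $\hat\Psi-\Psi=O_P(r_n)$.*

The next theorem gives the converse.

**Theorem 2.** *Let $r_n$ be regular and satisfy (4). There is a stopping time $\tau\in(0,1)\cup\{\infty\}$, not depending on $n$, with $P(\tau<1)\ge1/5$ and the properties below. Its filtration is that of $W$, enlarged at time zero by independent variables. Let*

$$X_t=W_t+L\,1(\tau\le t),$$

*where $L\sim N(0,1)$, the noise is $N(0,\eta^2)$ with $\eta>0$, and $(W,\tau)$, $L$ and the noise are independent.*

*(i) For a suitable $\delta_n\asymp1/(nr_n^2)$, we have $\hat\Psi-\Psi=O_P(r_n)$.*

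*(ii) There are constants $C$ and $n_1$ such that, for $n\ge n_1$, all $c>0$ and every estimator $T$, even one that is given $\tau$,*

$$P\big(|T-\Psi|\le cr_n\mid\tau<1\big)\le Cc^{1/4}.$$

Together, Theorems 1 and 2 show that **a regular sequence is the optimal rate of some model satisfying (C1)–(C3) if and only if (4) holds.** The examples are martingales with at most one jump. The jump size is independent of everything else, so the timing alone causes the loss.

It follows that Theorem 1(i) cannot be improved, even along a subsequence. Suppose that $\rho_n>0$ and $\liminf\rho_n(n/\log n)^{1/4}=0$. Choose integers $N_k\ge2$ with $N_{k+1}\ge N_k^2$ along which this expression tends to zero, and put

$$r_n=\max\Big\{n^{-1/4},\ \sup_k\,(\log N_k/N_k)^{1/4}\min\big(1,\sqrt{N_k/n}\big)\Big\}.$$

This sequence is regular. The $k$th term contributes at most $\min(2,N/N_k)\log N_k$ to the sum in (4), and these contributions add up to $O(\log N)$. In the resulting model no estimator has error $O_P(\rho_n)$.

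On the other hand, (4) shows that hard sample sizes are rare. The set where $r_n>An^{-1/4}$ has upper logarithmic density $O(A^{-4})$.

The example also bears on jump-free data. The difference of the local averages of $Y^c$ after and before $\tau$ is the error of an estimator of $L$. By (11) below, it is not $O_P(n^{-1/4})$ unless $r_n=O(n^{-1/4})$. So the usual limit theorems for such statistics do not extend to all stopping times.

### 3.3 Minimax bounds for many jumps

Now let $X^c=\sigma W$ and let the noise be $N(0,\eta^2)$, with known constants $\sigma,\eta>0$. The model may depend on $n$. Condition (C4) in Section 6 allows at most $q=q_n\le n^\gamma$ jumps, where $\gamma<1/5$. The jumps are nonanticipating, well separated and at least $1/(2\sqrt q)$ in absolute size, and $\Psi\le1$. We compare three classes of models satisfying (C4).

- In $\mathcal P_0(q)$, the jumps are independent of $(W,\varepsilon)$.
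- In $\mathcal P_1(q,\Lambda)$, the pair $(W,X)$ is independent of the noise, and the jumps arrive with an intensity bounded by $\Lambda=\Lambda_n$. For $\Lambda=\infty$ no intensity is required.
- In $\mathcal P_2(q)$, there is no further restriction. Jumps may react to both the past price and the past noise.

We estimate the level before a jump by exponential smoothing. For $h>0$, let $\theta=e^{-1/(nh)}$, $F_0=0$ and $F_k=\theta F_{k-1}+(1-\theta)Y_k$. Run the detector with $m=\lceil q\log^2n\rceil$ and $D=1/(5\sqrt q)$. With $w=\lceil n^{1/2}\rceil$, put

$$\tilde L_\ell=\frac1w\sum_{i=0}^{w-1}Y_{i_\ell^++i}-F_{i_\ell^-},\qquad\tilde\Psi=\sum_\ell\tilde L_\ell^2. \tag{5}$$

We use the risk that corresponds to equal-tailed confidence intervals,

$$R_n(\mathcal P,x)=\inf_T\sup_{P\in\mathcal P}\max\{P(T-\Psi>x),\,P(T-\Psi<-x)\}. \tag{6}$$

**Theorem 3.** *Assume (C4).*

*(i) With $h=n^{-1/2}$, we have $\tilde\Psi-\Psi=O_P(n^{-1/4})$ uniformly over $\mathcal P_0(q)$.*

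*(ii) Suppose that $\Lambda/q\to\infty$. Fix $u>0$ and put*

$$\beta=2\log\min\{\Lambda/q,\ (n/q)^{1/2}\},\qquad x_n=(8u\sigma\eta)^{1/2}(q\beta/n)^{1/4}.$$

*Then $R_n(\mathcal P_1(q,\Lambda),x_n)\to\Phi(-u)$. The limit is attained by $\tilde\Psi$ with $h=u\eta/(\sigma\sqrt{nq\beta})$.*

For $\Lambda=\infty$, Theorem 3 gives the minimax rate $\{q\log(n/q)/n\}^{1/4}$. The polynomial part of the loss needs only mild dependence. For example, let $q\sim n^{1/6}$ and $\Lambda=q\log n$. All models in the class are then Itô semimartingales, and the minimax rate is $n^{-5/24}(\log\log n)^{1/4}$. The two least favorable models have a simple meaning. In one, each jump continues the burst that triggered it, and in the other, each jump reverses it.

**Theorem 4.** *Assume (C4), and let $y_n=2\{\sigma\eta\,q\log(n/q^2)\}^{1/2}n^{-1/4}$. For $c>1$ we have $R_n(\mathcal P_2(q),cy_n)\to0$, and this is attained by $\tilde\Psi$ with $h=\eta/(\sigma\sqrt n)$. For $0<c<1$ we have $\liminf R_n(\mathcal P_2(q),cy_n)\ge1/2$.*

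Relative to $n^{-1/4}$, dependence on the price thus costs a factor of order $(q\log n)^{1/4}$. Additional dependence on the noise squares this factor.

## 4 Volatility analysis

We return to a fixed model and take $\delta_n=(n\log n)^{-1/2}$ in (3). Let $c_\ell$ be the midpoint of the two averages that define $\hat L_\ell$. Let $\tilde k_\ell$ minimize $\hat L_\ell\sum_{i=i_\ell^-}^k(Y_i-c_\ell)$ over $i_\ell^-\le k<i_\ell^+$. The jump adjusted data are $Y_i^*=Y_i-\sum_\ell\hat L_\ell1(i>\tilde k_\ell)$.

For a data sequence $Z$, define

$$[Z,Z]^{(K)}=\frac1K\sum_{i=0}^{n-K}(Z_{i+K}-Z_i)^2,\qquad\hat\Theta(Z)=\sum_Ka_K[Z,Z]^{(K)}.$$

We require deterministic weights with $\sum_K|a_K|=O(1)$, supported on $K$ between two fixed positive multiples of $n^{1/2}$. The version of MSRV in Fan and Wang (2007) has this form.

**Theorem 5.** *Under (C1)–(C3), we have $\hat\Theta(Y^*)-\hat\Theta(Y^c)=O_P(n^{-1/2}\log^{3/4}n)$.*

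By Theorem 5, whenever the jump-free estimator has the rate $n^{-1/4}$, or a limit law at that rate, so does the jump adjusted one. Independence between jumps and diffusion is therefore unnecessary for the volatility result of Fan and Wang, although it cannot be dropped from their result on jump variation.

## 5 Conclusions

The optimal rates for integrated volatility and jump variation need not agree once the price can trigger jumps. For fixed models, the sum rule (4) describes exactly which regular rates occur. For separated jumps in the Gaussian model, we have found the minimax rates and constants. To guard against jumps triggered by the efficient price, one should use a shorter window before each jump than the usual $n^{-1/2}$.

Some questions remain open. The window in Theorem 1(ii) depends on the model, and we have not studied a data-driven choice. Theorems 3 and 4 do not cover clustered jumps, or $q$ of order $n^{1/5}$ and larger.

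## 6 Technical conditions and proofs

In (C1)–(C3), the laws of $X$ and of $\varepsilon_i$ do not depend on $n$.

**(C1)** The processes $\mu$ and $\sigma$ are càdlàg and adapted to a filtration in which $W$ is a Brownian motion.

**(C2)** Almost surely $Q<\infty$, $0<\tau_1<\dots<\tau_Q<1$ and all $L_\ell\ne0$.

**(C3)** The noise is i.i.d., has mean zero and a finite fourth moment, and is independent of $X$.

**(C4)** We have $X^c=\sigma W$, and the noise is i.i.d. $N(0,\eta^2)$ and independent of $W$. In some filtration $(\mathcal F_t)$, $W$ is a Brownian motion, $X$ is adapted, and $\varepsilon_i$ is $\mathcal F_{t_i}$-measurable and independent of $\mathcal F_{t_{i-1}}$. The integer $q$ satisfies $1\le q\le n^\gamma$ for a fixed $\gamma<1/5$. Almost surely $Q\le q$, $|L_\ell|\ge1/(2\sqrt q)$ and $\Psi\le1$, and the jump times are at least $1/(4q)$ away from each other and from $0$ and $1$.

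The constants $c$ and $C$ may change from line to line. Put $h_j=4^{-j}$.

**Lemma 1.** *Suppose that $|\bar Y^c_{a+1}-\bar Y^c_{a-1}|\le D$ for all $a$, that all $|L_\ell|>2D$, and that the jump times are more than $10m/n$ away from each other and from $0$ and $1$. Then the detector finds $Q$ jumps, and $i_\ell^-\le k_\ell<i_\ell^+=i_\ell^-+2m+1$. Moreover, $i_\ell^-$ takes one of two values determined by $\tau_\ell$.*

*Proof.* Let block $a_\ell$ contain the index $k_\ell+1$. Then $a_\ell$ is flagged, and every flagged index is within one of some $a_\ell$. Hence there is one run per jump, and $\hat a_\ell\in\{a_\ell-1,a_\ell\}$. ∎

**Lemma 2.** *Let $M$ be a continuous martingale, constant outside $[0,1]$, with $d\langle M\rangle_t\le dt$. Let $\omega_j(t)$ be its oscillation on $[t-h_j,t+h_j]$. Then, for $J\ge1$,*

$$E\sup_{0\le t\le1}\sum_{j=1}^J\omega_j(t)^2/h_j\le CJ.$$

*Proof.* Fix $t'\in h_J\mathbb Z\cap[0,1]$. Split $[t'-1,t'+1]$ into the intervals $t'\pm[h_{i+1},h_i]$ for $0\le i<J$, and $t'\pm[0,h_J]$ for $i=J$. Let $h_i^{1/2}\xi_i^\pm$ be the oscillations of $M$ on these intervals.

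Given the past at the left end of its interval, each $\xi$ satisfies $P(\xi>x)\le2e^{-x^2/8}$ by the exponential martingale inequality. Hence $Ee^{\xi^2/16}\le3$ conditionally. Successive conditioning shows that $S(t')=\sum_{i,\pm}(\xi_i^\pm)^2$ satisfies $Ee^{S(t')/16}\le9^{J+1}$. Jensen's inequality then gives

$$E\max_{t'}S(t')\le16\log\{(4^J+1)9^{J+1}\}\le CJ.$$

If $|t-t'|\le h_J$ and $1\le j\le J$, then $[t-h_j,t+h_j]\subset[t'-h_{j-1},t'+h_{j-1}]$. Therefore

$$h_j^{-1/2}\omega_j(t)\le\sum_{i=j-1}^J2^{j-i}(\xi_i^++\xi_i^-).$$

By Young's convolution inequality, the sum of the squares over $j$ is at most $CS(t')$. ∎

**Proof of Theorem 1.** By the fourth moment bound, some block average of the noise exceeds $D/4$ in absolute value with probability at most $C(n/m)m^{-2}D^{-4}\to0$. Also, $X^c$ is almost surely Hölder continuous. So Lemma 1 applies with probability tending to one.

Let $\delta_n\to0$ with $\delta_n\ge c(n\log n)^{-1/2}$. Then $m=o(n\delta_n)$, and both windows in (3) lie within $2\delta_n$ of $\tau_\ell$. Given $X$, they have only two possible positions, so (C3) yields

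$$\hat L_\ell-L_\ell=\frac1w\sum_{i=0}^{w-1}\Big(X^c_{(i_\ell^++i)/n}-X^c_{(i_\ell^--i)/n}\Big)+O_P\{(n\delta_n)^{-1/2}\}. \tag{7}$$

Now let $\omega_j$ denote the oscillations of $X^c$. For an integer $p\ge1$, let $\Omega_p$ be the event that $Q$, $\sup|\mu|$ and $\sup|\sigma|$ are all at most $p$. On $\Omega_p$, the martingale part of $X^c$ equals $\int\sigma1(|\sigma|\le p)\,dW$, and the drift adds at most $2ph_j$ to $\omega_j$. By Lemma 2,

$$E\Big[1_{\Omega_p}\sum_{j\le J}\sum_\ell\omega_j(\tau_\ell)^2/h_j\Big]\le Cp^3J.$$

Define the nonincreasing sequence $B_j=h_j+\sum_pp^{-5}E[1_{\Omega_p}\sum_\ell\omega_j(\tau_\ell)^2]$. Then

$$\sum_{j\le J}B_j/h_j\le CJ,\qquad h_j\le B_j\le Cjh_j. \tag{8}$$

For all $j$, $p$ and $A>0$, we have $P\{\sum_\ell\omega_j(\tau_\ell)^2>AB_j\}\le P(\Omega_p^c)+p^5/A$. Hence, for any deterministic $j=j_n$ with $2\delta_n\le h_j$, (7) gives

$$\max_\ell(\hat L_\ell-L_\ell)^2=O_P\{B_j+1/(n\delta_n)\}.$$

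Since $Q$ is finite, a rate for the jump sizes is also a rate for $\hat\Psi$. Part (i) follows from (8) by taking the largest admissible $j$.

For (ii), put $r_n^2=\min_{j\ge1}\{B_j+1/(nh_j)\}$. This sequence is regular, since $B_j\ge h_j$. Let $j(n)$ be the least $j$ with $nh_jB_j\le1$. Then $r_n^2\le2/(nh_{j(n)})$, and $j(n)=O(\log n)$ by (8). Only finitely many $n$ have $j(n)=1$. If $j(n)=j\ge2$, then $n>1/(h_{j-1}B_{j-1})$. As $\sum_{n>x}n^{-2}\le2/x$,

$$\sum_{n:\,j(n)=j}r_n^4\le8h_j^{-2}h_{j-1}B_{j-1}=128\,B_{j-1}/h_{j-1}.$$

Summing over $j\le C\log N$ and using (8) proves (4).

Finally, let $\delta_n=h_j/2$, where $j$ attains the minimum in $r_n^2$. Monotonicity and (4) give $r_n^4\le C\log n/n$. Since $1/(nr_n^2)\le h_j\le r_n^2$, this window is admissible in (7), and $\hat\Psi-\Psi=O_P(r_n)$. ∎

**Proof of Theorem 2.** We may assume that $r_1=1$.

*Step 1: from sample sizes to time scales.* For $j\ge1$, let $n_j$ be the least $n$ with $nr_n^2\ge4^j$, and now put $B_j=r_{n_j}^2$. Regularity gives $4^j\le n_jB_j\le2\cdot4^j$. It follows that $n_{j+1}\ge2n_j$ and $n_j\le C16^j$. Also,

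$$4^j\le nr_n^2<4^{j+1}\quad\text{and}\quad B_{j+1}\le r_n^2\le B_j\qquad\text{for }n_j\le n<n_{j+1}. \tag{9}$$

We have $4^jB_j\le n_jr_{n_j}^4\le2\sum_{n_j/2<n\le n_j}r_n^4$, and these ranges of $n$ are disjoint. By (4), there is a constant $C_0$ such that

$$\sum_{j\le J}4^jB_j\le C_0J\qquad\text{for all }J\ge1. \tag{10}$$

In particular, $B_j$ decreases to zero. Call $j$ *active* if $B_j$ and $B_{j+1}$ lie in different intervals $(2^{-k-1},2^{-k}]$. For every $j$, the first active $i\ge j$ satisfies $B_i\ge B_j/2$, and the sum of $B_i$ over all active $i\ge j$ is at most $4B_j$.

Let $\kappa=(\log2)/C_0$. Put $\lambda_j=(\kappa4^jB_j)^{1/2}$ for active $j$, and $\lambda_j=0$ otherwise.

*Step 2: the stopping time.* We build a binary tree of closed intervals. The root is $[0,1/4]$, at level 1. The children of an interval $I$ are its third and fourth quarters, and its left half $G_I$ is called its *gap*. Intervals at level $j$ have length $h_j$. The gaps have disjoint interiors and cover the root up to a null set. Each infinite branch converges to a point in the right half of all its intervals, and different branches have different limits.

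Let $Z_I$ be the increment of $W$ over $G_I$, divided by $|G_I|^{1/2}$. Let $U_I$ be independent uniform variables on $[0,1]$, known at time zero. *Keep* an interval $I$ of level $j$ if

$$U_I\le\exp\{(Z_I^2-\lambda_j^2)/2\}.$$

These decisions are independent, and $I$ is kept with probability $p_j\ge e^{-\lambda_j^2/2}$. Given that $I$ is kept, $Z_I$ has density proportional to $\min\{\phi(z),\phi(\lambda_j)\}$. This density is symmetric, unimodal and bounded by $1/(2\lambda_j)$. Its second moment is at most $\lambda_j^2+2$, by the Mills ratio bound.

The limits of the branches whose intervals are all kept form a compact set. Let $\tau$ be its smallest point, or $\infty$ if it is empty. The branch leading to $\tau$ is called the *spine*.

To see that $\tau$ is a stopping time, let $s_I$ be the smallest limit of any branch through $I$. This is a deterministic point to the right of $G_I$. By König's lemma, $\tau\le t$ if and only if every level has an interval $I$ with $s_I\le t$ that is kept together with all its ancestors. This event involves $W$ only up to time $t$.

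Let $N_J$ count the intervals of level $J$ that are kept together with all their ancestors, and let $\pi_k=p_1\cdots p_k$. By (10), $\pi_k\ge2^{-k/2}$. Two independent uniformly chosen intervals of level $J$ share their level $k$ ancestor with probability $2^{1-k}$. Hence

$$\frac{EN_J^2}{(EN_J)^2}\le\sum_{k\ge1}\frac{2^{1-k}}{\pi_k}<5.$$

The Cauchy–Schwarz inequality gives $P(N_J>0)\ge1/5$ for all $J$, and so $P(\tau<1)\ge1/5$.

Let $\mathcal A$ be generated by all the decisions. It determines $\tau$ and the spine. Given $\mathcal A$, the $Z_I$ are independent and symmetric, and each has its law given its own decision. The Brownian bridges on the gaps remain independent Brownian bridges, independent of the $Z_I$. The path of $W$ on the root is the sum of its pieces on the gaps. Summed level by level, this series converges uniformly almost surely, by Doob's inequality.

*Step 3: the lower bound.* Let $n_j\le n<n_{j+1}$. Condition on $\mathcal A$, on the event $\tau<1$. Let $i$ be the first active level with $i\ge j$, and let $I$ be the spine interval of level $i$. The increment $\Delta$ of $W$ over $G_I$ has a unimodal density bounded by

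$$(2\kappa B_i)^{-1/2}\le\kappa^{-1/2}/r_n.$$

Let $g$ be the continuous function that is $0$ before $G_I$, linear on $G_I$ and $1$ after it. For $d>0$, make the substitution

$$\Delta\mapsto\Delta+d,\qquad L\mapsto L-d,\qquad\varepsilon_k\mapsto\varepsilon_k-d\,g(t_k)1(t_k<\tau),$$

and leave the other independent components unchanged. The first change adds $dg$ to $W$, so the substitution leaves every observation unchanged.

By (9), at most $nh_j+1\le5/r_n^2$ noise variables are moved. Shifting a unimodal density $f$ by $d$ changes it by at most $d\max f$ in total variation. So the substitution changes the joint conditional law by at most

$$d\,\{\kappa^{-1/2}/r_n+1+\sqrt5/(\eta r_n)\}\le Cd/r_n$$

in total variation. For any statistic $T'$ and $0<\rho\le1$, it follows that

$$P(|T'-L|\le\rho r_n\mid\mathcal A)\le P(|T'-L+d|\le\rho r_n\mid\mathcal A)+Cd/r_n.$$

Take $d=3k\rho r_n$ for $k=1,\dots,\lceil\rho^{-1/2}\rceil$. The events on the right are then disjoint, and averaging over $k$ yields

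$$P(|T'-L|\le\rho r_n\mid\mathcal A)\le C\rho^{1/2}. \tag{11}$$

For (ii) we may assume that $T\ge0$ and $c\le1$. If $|T-L^2|\le cr_n$ and $|L|\ge c^{1/2}$, then $L$ is within $c^{1/2}r_n$ of $T^{1/2}$ or of $-T^{1/2}$. Since $P(|L|<c^{1/2})\le c^{1/2}$, (ii) follows from (11) with $\rho=c^{1/2}$.

*Step 4: the upper bound.* For $n_j\le n<n_{j+1}$, take $\delta_n=h_{j+1}/4$. By (9) and (4), this window is admissible in (7), and $1/(n\delta_n)\le16r_n^2$. Regularity gives $h_{j+1}\le1/(nr_n^2)\le Cr_n^2$. On $\{\tau=\infty\}$, we have $\hat\Psi=0$ with probability tending to one, so consider $\{\tau<1\}$.

By the strong Markov property, $W_t-W_\tau=O_P(r_n)$ uniformly over the right window.

The left window lies in the spine interval $I^*$ of level $j+1$, because $\tau$ is in the right half of $I^*$. For an $\mathcal A$-measurable $t\in I^*$, decompose $W_\tau-W_t$ over the gaps. The pieces are conditionally independent and centered. By Fatou's lemma,

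$$E\{(W_\tau-W_t)^2\mid\mathcal A\}\le H:=h_{j+1}+\sum_{I\subset I^*}|G_I|\,E(Z_I^2\mid\mathcal A).$$

The spine intervals contribute at most $\sum_{i>j}h_i(\lambda_i^2+2)\le C(B_{j+1}+h_{j+1})$ to this sum.

For the others, let $E_I$ be the event that $\tau<1$, that $I\subset I^*$ and that $I$ is not on the spine. If $E_I$ holds while $I$ is kept, it still holds when $I$ is discarded, because the spine does not change. Hence $P(E_I\mid Z_I)$ is nonincreasing in $Z_I^2$. Chebyshev's association inequality gives $E(Z_I^21_{E_I})\le P(E_I)$. The expected contribution of these intervals is therefore at most $E\sum_I|G_I|1_{E_I}\le h_{j+1}$.

Thus $E(H;\tau<1)\le Cr_n^2$. For each of the two possible left windows, the average of $W_\tau-W_{t_i}$ is then $O_P(r_n)$. Now (7) proves (i). ∎

We next prepare the proofs of Theorems 3 and 4. Assume (C4), and let $c(nq\log n)^{-1/2}\le h\le Cn^{-1/2}$. All stochastic orders below are uniform over the class under discussion. Put

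$$s^2=\sigma^2h/2,\qquad\nu^2=\eta^2/(2nh),\qquad v=s^2+\nu^2.$$

Then $\sigma\eta n^{-1/2}\le v\le C(q\log n/n)^{1/2}$.

Let $F^c$ be the exponential smoother of $Y^c$, and let $e_k=F^c_k-\sigma W_{t_k}$. Then $e_0=0$ and

$$e_k=\theta e_{k-1}-\theta\sigma(W_{t_k}-W_{t_{k-1}})+(1-\theta)\varepsilon_k.$$

Write $e=e'+e''$ for its Brownian and noise parts. The sequences $e'$, $e''$ and $e$ are Gaussian autoregressions with stationary variances at most $s^2$, $\nu^2$ and $v$, respectively.

Let $\zeta$ be any one of the three, and let $z^2$ be the corresponding bound. The recursion gives $\operatorname{Var}(\zeta_k-\zeta_{k'})\le2z^2|k-k'|/(nh)$. By the Gaussian union bound,

$$\max_k|\zeta_k|=O_P(z\log^{1/2}n),\qquad\max_{|k-k'|\le p}|\zeta_k-\zeta_{k'}|=O_P\Big(z\sqrt{\frac{p\log n}{nh}}\Big). \tag{12}$$

**Lemma 3.** *Over $\mathcal P_2(q)$, we have $\tilde\Psi-\Psi=-2\sum_\ell L_\ell e_{k_\ell}+O_P(n^{-1/4})+o_P(v^{1/2})$.*

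*Proof.* We have

$$\max_a|\bar Y^c_{a+1}-\bar Y^c_{a-1}|=O_P\{(\log n/m)^{1/2}+(m\log n/n)^{1/2}\}=o_P(D),$$

so Lemma 1 applies with probability tending to one. Let $A_k=w^{-1}\sum_{i=0}^{w-1}Y^c_{k+i}$. Then $\tilde L_\ell-L_\ell=A_{i_\ell^+}-F^c_{i_\ell^-}$, apart from a contribution $O(q^{1/2}e^{-1/(5qh)})$ of earlier jumps. That contribution is smaller than any power of $n$.

Note that $\operatorname{Var}(A_k-A_{k'})\le C|k-k'|/n$ and $v/h\ge\sigma^2/2$. Using the Gaussian union bound and (12), we may move $i_\ell^+$ to $k_\ell+2$ and $i_\ell^-$ to $k_\ell$. Uniformly in $\ell$, this gives

$$\tilde L_\ell-L_\ell=f_\ell-e_{k_\ell}+O_P\Big(\sqrt{\frac{vm\log n}{nh}}\Big),\qquad f_\ell=A_{k_\ell+2}-\sigma W_{t_{k_\ell+1}}.$$

Since $\sum|L_\ell|\le q^{1/2}$ and $qm\log n/(nh)\le Cq^{5/2}n^{-1/2}\log^{7/2}n\to0$, the remainders contribute $o_P(v^{1/2})$ to $\sum L_\ell(\tilde L_\ell-L_\ell)$.

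The sum $\sum L_\ell f_\ell$ is linear in the variables $W_{t_i}-W_{t_{i-1}}$ and $\varepsilon_i$, with $\mathcal F_{t_{i-1}}$-measurable coefficients. The windows are disjoint and $\Psi\le1$. Hence its two parts have second moments at most $\sigma^2w/n$ and $\eta^2/w$, and the sum is $O_P(n^{-1/4})$.

Finally, the Gaussian union bound gives $\sum(\tilde L_\ell-L_\ell)^2=O_P(qv\log n)$. This is $o_P(v^{1/2})$ because $\gamma<1/5$. ∎

**Lemma 4.** *Over $\mathcal P_2(q)$, we have $\sum_\ell\zeta_{k_\ell}^2\le\{1+o_P(1)\}\,qbz^2$ with $b=2\log\{1/(qh)\}$. If the intensity is at most $\Lambda<\infty$ and $\Lambda/q\to\infty$, the same holds with $b=2\log(\Lambda/q)$.*

*Proof.* Fix $0<\epsilon<1$, and let $\psi(x)=x^21\{x^2>(1+\epsilon)bz^2\}$. Then

$$x^2\le(1+\epsilon)bz^2+\psi(x),\qquad E\psi(\zeta_k)\le Cz^2b^{1/2}e^{-(1+\epsilon)b/2}.$$

In the second case, the process equal to $\psi(\zeta_k)$ on $(t_k,t_{k+1}]$ is predictable. So $E\sum_\ell\psi(\zeta_{k_\ell})\le\Lambda\max_kE\psi(\zeta_k)=o(qz^2)$.

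In the first case $b\asymp\log n$. Round each $k_\ell$ down to a multiple of $p=\lceil nhe^{-\epsilon b/4}\rceil$. The rounded indices are distinct, and by (12) the values of $\zeta$ change by $o_P(z)$ uniformly. There are at most $2qe^{b/2+\epsilon b/4}$ multiples of $p$ in $[0,n]$. The sum of $\psi(\zeta_k)$ over all of them thus has expectation $o(qz^2)$.

As $\epsilon$ is arbitrary, both claims follow. ∎

The two lower bounds share a testing argument. Fix a small $\epsilon>0$, and let $L_0=(1-\epsilon)q^{-1/2}$. We will build models $P_+$ and $P_-$ with the same jump times and with $Q/q\to1$ in probability. Under $P_\pm$, the jumps will satisfy $|L_\ell|=L_0\mp d_\ell$, where $d\le d_\ell\le2d$ for a deterministic $d=o(L_0)$. The size constraints in (C4) then hold for large $n$.

Put $\Psi_0=Q(L_0^2+d^2)$. Then $\Psi\le\Psi_0-2QL_0d$ under $P_+$, and $\Psi\ge\Psi_0+2QL_0d$ under $P_-$. Suppose that $\limsup x/(2qL_0d)<1$. For every estimator $T$,

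$$P_+(T-\Psi>x)+P_-(T-\Psi<-x)\ge P_+(T\ge\Psi_0)+P_-(T<\Psi_0)-o(1)\ge1-\mathrm{TV}-o(1), \tag{13}$$

where $\mathrm{TV}$ is the total variation distance between the two laws of $(Y,Q)$.

In both constructions we divide $[0,1]$ into $q$ equal cells and place at most one jump in the middle half of each. This gives the separation required by (C4).

**Proof of Theorem 3.** In $\mathcal P_0(q)$, condition on the jumps. The covariances of the $e_{k_\ell}$ for different $\ell$ are at most $ve^{-1/(5qh)}$. So $\sum L_\ell e_{k_\ell}$ is centered with variance at most $\{1+o(1)\}v$, and Lemma 3 gives (i).

*Upper bound in (ii).* The stated $h$ satisfies

$$2s(q\beta)^{1/2}=x_n/2,\qquad2\nu=x_n/(2u),\qquad2\log\{1/(qh)\}\sim\log(n/q).$$

Apply Lemma 4 to $e'$, with the smaller of the two values of $b$. With the Cauchy–Schwarz inequality, this gives $2|\sum L_\ell e'_{k_\ell}|\le\{1+o_P(1)\}x_n/2$.

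Given $X$, the variable $2\sum L_\ell e''_{k_\ell}$ is centered normal with standard deviation at most $\{1+o(1)\}x_n/(2u)$. The remainders in Lemma 3 are $o_P(x_n)$. Hence each error probability in (6) is at most $\Phi(-u)+o(1)$.

*Lower bound in (ii).* Put $h'=(1+8\epsilon)h$ and $\lambda=(1-\epsilon)\beta^{1/2}$. Fill the middle half of each cell with consecutive *rounds*. A round consists of a reading period of length $\beta h'$, ending at a time $t^*$, followed by a waiting period of length $\epsilon h'$.

Let $g$ be supported on the reading period, proportional there to $e^{-(t^*-t)/h'}$, and normalized so that $\int g^2=1$. Put $Z=\int g\,dW$ and $\Gamma(t)=\int_0^tg$. For $t\ge t^*$, the function $\Gamma$ equals a constant $\Gamma^*\sim(2h')^{1/2}$. For $t\le t^*$, we have $0\le\Gamma(t)\le\Gamma^*e^{-(t^*-t)/h'}$.

Take an independent Poisson process of rate $\Lambda'=qe^{\beta/2}\le\Lambda$. A round *fires* if $\lambda<|Z|\le\lambda+1$ and its waiting period contains a Poisson point. In each cell, the jump occurs at the first such point of the first round that fires. The jump intensity is at most $\Lambda'$.

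Rounds fire independently, and a cell has of order $1/(q\beta h')$ rounds. Since $\Lambda'h'\to0$, each round fires with probability at least $c\Lambda'h'e^{-(1-\epsilon)\beta/2}$ for large $n$. The product of these two quantities is at least $ce^{\epsilon\beta/2}/\beta\to\infty$. Hence $Q/q\to1$ in probability.

Let $Z_\ell$ and $\Gamma_\ell$ belong to the round of the $\ell$th jump, and let $S_\ell$ be the sign of $Z_\ell$. Under $P_\pm$, set

$$L_\ell=\pm S_\ell L_0-\sigma\Gamma^*Z_\ell.$$

This has the required form, with $d_\ell=\sigma\Gamma^*|Z_\ell|$ and $d=\sigma\Gamma^*\lambda$. Moreover,

$$2qL_0d/x_n\to(1-\epsilon)^2(1+8\epsilon)^{1/2}>1.$$

Put $V_\ell=\sigma|Z_\ell|\Gamma_\ell$ and $U=\sigma W-\sum S_\ell V_\ell$. Let $S'_\ell=\pm S_\ell$ be the sign of the jump. Under $P_\pm$,

$$X_t=U_t+\sum_\ell S'_\ell\{L_01(t\ge\tau_\ell)\pm V_\ell(t)1(t<\tau_\ell)\}.$$

The process $W-\sum Z\Gamma$, summed over all rounds, is independent of the $Z$'s, and firing depends on them only through their absolute values. So, given $U$, the jump times and the $V_\ell$, the $S'_\ell$ are independent fair signs in both models.

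Condition on these signs as well. The data are then Gaussian with covariance $\eta^2I$. Their means under $P_+$ and $P_-$ are a Euclidean distance $2V$ apart, where

$$V^2=\sum_\ell\sum_{t_i<\tau_\ell}V_\ell(t_i)^2\le q\sigma^2(\lambda+1)^2\Gamma^{*2}\{(1/2+\epsilon)nh'+2\}.$$

The right side tends to $\eta^2u_\epsilon^2$, where $u_\epsilon=u(1-\epsilon)(1+8\epsilon)(1+2\epsilon)^{1/2}$. Hence $1-\mathrm{TV}\ge2\Phi(-u_\epsilon)-o(1)$. Apply (13) and let $\epsilon\to0$. ∎

**Proof of Theorem 4.** For $h=\eta/(\sigma\sqrt n)$ we have $v=\sigma\eta n^{-1/2}$ and $2\log\{1/(qh)\}\sim\beta^*:=\log(n/q^2)$. Lemmas 3 and 4 and the Cauchy–Schwarz inequality give $|\tilde\Psi-\Psi|\le\{1+o_P(1)\}y_n$. This is the upper bound.

For the lower bound, use rounds of $M=\lceil n^{1/2}\log n\rceil$ sampling steps. For a round starting at index $a$, let

$$\mathbf Y=(Y^c_{a+i}-\sigma W_{t_a})_{1\le i\le M},\qquad\xi=\sigma(W_{t_{a+M}}-W_{t_a})-E\{\sigma(W_{t_{a+M}}-W_{t_a})\mid\mathbf Y\}.$$

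The pairs $(\mathbf Y,\xi)$ are independent across rounds, and $\xi\sim N(0,v_M)$ is independent of $\mathbf Y$. Here $v_k$ follows the Kalman recursion

$$v_0=0,\qquad v_{k+1}=\frac{\eta^2(v_k+\sigma^2/n)}{\eta^2+v_k+\sigma^2/n}.$$

This sequence is nondecreasing, and $v_k\le v$ by comparison with the exponential smoother. Also,

$$v_{k+1}-v_k\ge\sigma^2/n-(v_k+\sigma^2/n)^2/\eta^2.$$

For fixed $\epsilon'\in(0,1)$ and large $n$, the increments are therefore at least $\epsilon'\sigma^2/n$ as long as $v_k\le(1-\epsilon')v$. Since $M/n^{1/2}\to\infty$, it follows that $v_M\sim v$.

Let $\lambda=(1-\epsilon)\sqrt{\beta^*}$. A round fires if $\lambda<|\xi|/v_M^{1/2}\le\lambda+1$. In each cell, the jump occurs one sampling step after the first round that fires. A cell has of order $e^{\beta^*/2}/\log n$ rounds, and each fires with probability at least $e^{-(1-\epsilon)\beta^*/2}$ for large $n$. So $Q/q\to1$ in probability.

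Let $\xi_\ell$ belong to the round of the $\ell$th jump, and let $S_\ell$ be its sign. Under $P_\pm$, set $L_\ell=\pm S_\ell L_0-\xi_\ell$. Both models are in $\mathcal P_2(q)$, with $d=\lambda v_M^{1/2}$ and $2qL_0d\sim(1-\epsilon)^2y_n$.

With the other independent components fixed, $\xi_\ell$ enters $Y_i^c$ only as an additive term for $i>k_\ell$. The jump cancels this term. Hence

$$Y_i=U_i\pm L_0\sum_{k_\ell<i}S_\ell,\qquad U_i=Y_i^c-\sum_{k_\ell<i}\xi_\ell.$$

Given $U$ and the jump times, the $S_\ell$ are independent fair signs. Thus $\mathrm{TV}=0$. Choosing $\epsilon$ with $(1-\epsilon)^2>c$ in (13) completes the proof. ∎

**Proof of Theorem 5.** The proof of Theorem 1 gives $\hat L_\ell-L_\ell=O_P\{(\log n/n)^{1/4}\}$ and $c_\ell=X_{\tau_\ell-}+L_\ell/2+o_P(1)$.

Uniformly over $i_\ell^-\le i<i_\ell^+$, the summand $\hat L_\ell(Y_i-c_\ell)$ equals $\mp L_\ell^2/2+\hat L_\ell\varepsilon_i+o_P(1)$. The minus sign applies for $i\le k_\ell$ and the plus sign for $i>k_\ell$. So the criterion at $k$ exceeds its value at $k_\ell$ by at least

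$$|k-k_\ell|\{L_\ell^2/2-o_P(1)\}-|\hat L_\ell|\,\Big|\sum_{k\wedge k_\ell<i\le k\vee k_\ell}\varepsilon_i\Big|.$$

The strong law of large numbers, applied conditionally on $X$, gives $\tilde k_\ell-k_\ell=O_P(1)$.

Now write

$$Y_i^*-Y_i^c=\sum_\ell(L_\ell-\hat L_\ell)1(i>k_\ell)+\sum_\ell\hat L_\ell\{1(i>k_\ell)-1(i>\tilde k_\ell)\}.$$

With probability tending to one, adding the first sum to $Y^c$ changes $[Y^c,Y^c]^{(K)}$ by

$$\sum_\ell\Big\{(L_\ell-\hat L_\ell)^2+2(L_\ell-\hat L_\ell)\frac1K\sum_{i=k_\ell-K+1}^{k_\ell}(Y^c_{i+K}-Y^c_i)\Big\}.$$

Uniformly over the admissible $K$, the $X^c$ part of the inner average is $O_P(n^{-1/4}\log^{1/2}n)$ by (8). Its noise part is $O_P(n^{-1/4})$ by Kolmogorov's inequality. The change is therefore $O_P(n^{-1/2}\log^{3/4}n)$.

On the event $\max_\ell|\tilde k_\ell-k_\ell|\le A$, adding the second sum causes a further change of at most

$$O_P(1)\,K^{-1}\sum_\ell\sum_{|i-k_\ell|\le A}(1+|\varepsilon_{i-K}|+|\varepsilon_i|+|\varepsilon_{i+K}|),$$

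where the first factor does not depend on $K$. Multiply the remaining expression by $|a_K|$, sum over $K$, and take its expectation given $X$. This shows that the further change in $\hat\Theta$ is $O_P(n^{-1/2})$. Since $A$ can be taken arbitrarily large, the theorem follows. ∎
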